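# Controlling False Discovery over the Entire Domain of a Structured Hypothesis Space: Exact Guarantees and Minimax Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses live in a space with geometry, a reproducing kernel lets evidence at one location inform decisions at others. Perets and Mannor state an FDR bound of $q+O(1/(N\lambda))$ for a kernel-based mirror rule, but only for hypotheses whose p-values are observed. We give a mirror rule that observes at most $n$ of $N$ p-values, chosen adaptively, and may reject any of the $N$ hypotheses. Its FDR is at most $q$ for every kernel and every amount of regularization, and its false discovery proportion is at most $q$ with prescribed probability. Under the kernel model, its power approaches that of the best sequential oracle with the same budget. For Sobolev smoothness $\beta$ in dimension $d$ and alternative tail exponent $\gamma$, the shortfall is of order $N^{-\gamma/(3\gamma+1)}+n^{-\gamma/(2\gamma+1)}+n^{-\beta/(2\beta+d)}$. For budgets up to a constant fraction of $N$, we prove that no procedure with these guarantees has a better worst-case rate.

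## 1 Introduction

Modern screens often pose far more questions than can be put to an experiment. The questions are usually related, through position in a tissue, proximity in a network, or similarity of sequence. This raises the hope of making discoveries at locations that were never tested, while still controlling the False Discovery Rate (FDR).

Perets and Mannor [1] model the prior null probability as a function in a Reproducing Kernel Hilbert Space (RKHS). Their main theorem (Theorem E.1) states that a mirror rule built on the fitted prior has FDR at most $q+O(1/(N\lambda))$, even for a misspecified kernel. Here $q$ is the target level and $\lambda$ is the regularization strength. A companion result (Theorem F.1) gives optimal power when the fitted prior equals the true one. Both results need all $N$ p-values. The fitted function extends to untested locations, but the guarantees do not, and this is the first limitation listed in [1].

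We extend both guarantees to the entire domain, using only $n\le N$ tests.

1. **Exact control (Theorem 5.1).** An audited mirror rule has FDR at most $q$ over tested and untested rejections together. The design, kernel, estimator and tuning are arbitrary. The rule can also bound the false discovery proportion with prescribed probability.
2. **Power for every kernel (Theorem 6.1).** With both the prior and the alternative distribution unknown, an explicit design approaches the best sequential oracle. The rate is governed by the spectrum of the Gram matrix.
3. **Optimality (Theorem 6.2).** For Matérn kernels we prove a matching lower bound, with no logarithmic gap.

Section 2 places these results in the literature. Sections 3 and 4 set up the model and solve the problem at a single location. Section 5 gives the decision rule, and Section 6 gives the design and its optimality. Sections 7 and 8 discuss implementation and limitations. All proofs are in the supplementary sections.

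## 2 Preliminaries, Related Works, and Positioning

Let $R$, $V$ and $T=R-V$ count all, false and true rejections. The **false discovery proportion** is $\mathrm{FDP}=V/(R\vee1)$, and the **FDR** is its mean. The **surplus** is $qR-V$. It is nonnegative exactly when $\mathrm{FDP}\le q$. The **local FDR** (lfdr) of a hypothesis is its posterior null probability. We fix $q\in(0,1)$ and write $x_\pm=\max(\pm x,0)$.

### 2.1 Related Works and Positioning

**Fully observed p-values.** When all p-values are available, masking gives exact FDR control with learned side information [5, 6], as does conformal calibration [7]. The sequel [2] to [1] treats p-values computed from finitely many null draws. It records exact control for a masked kernel fit and bounds the slack of the unmasked fit under stability assumptions. These guarantees concern hypotheses that each carry an observed statistic.

**Spatial interpolation.** Model-based methods make decisions at unobserved sites [8, 9]. Their error control relies on the fitted model.

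**Testing under a budget.** Active p-values [10, 11] are the closest assumption-light approach. An unqueried hypothesis receives a p-value at least as large as its probability of not being queried. The Benjamini–Hochberg procedure can therefore reject it only if its query probability was at least $1-q$. This caps the expected number of discoveries at $n/(1-q)$. Our rule can make order $N$ discoveries when $n\ll N$.

**Selection from labels.** Conformal selection [12], its spatial and noisy-response variants [13, 14], and precision-constrained querying [15, 16] select unlabeled items using labeled ones. In our problem the labels are never observed, and validity must hold for arbitrary alternatives.

**Positioning.** For $n=N$, exact FDR control is already known from [5]. Our contributions are the joint guarantee for tested and untested hypotheses, the design, and the minimax rate.

The rule combines Selective SeqStep+ [3], asymmetric masking [6] and Storey's tail count [17]. Its analysis uses the leave-one-out argument of [4] and the supermartingale method of [18]. The design uses inverse-gap exploration [19–21], primal–dual updates with a regression oracle [22], and the Vovk–Azoury–Warmuth forecaster [23, 24].

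## 3 Problem Setup

### 3.1 Problem Formulation and the Mixture Model

Hypothesis $i\le N$ has a known location $x_i$ and a p-value $p_i$, which is revealed only if $i$ is *tested*. A procedure tests at most $n$ hypotheses, sequentially and possibly at random, and then rejects any subset of the $N$. Error control will need only the following.

**Assumption V.** The set $\mathcal H_0$ of nulls is fixed. The null p-values are independent of one another and of the vector of non-null p-values. Each has a nondecreasing density, such as the uniform density.

Power is measured in the mixture model of [1]. Independently over $i$, hypothesis $i$ is null with probability $\alpha_i=\alpha(x_i)$, and we put $\pi=1-\alpha$. Null p-values are uniform. Non-null p-values have a distribution function $F$ with nonincreasing density $f$. Assumption V then holds conditionally on $\mathcal H_0$.

Let $\mathcal M$ be the class of such models that satisfy three conditions.

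- **(M1) Structure.** $\|\pi\|_{\mathcal H_K}\le B$. Centering at a constant, as in [1], is covered by using the kernel $K+1$.
- **(M2) Tail.** $1-F(1-v)\le Lv^{1+\gamma}$ for all $v\in[0,1]$, where $\gamma>0$.
- **(M3) Feasibility.** Put $\sigma_i^0=(q-\alpha_i)_+$ and $\sigma_i^1=\max_s\{q\pi_iF(s)-(1-q)\alpha_is\}$. Every set $A$ of size $n$ satisfies $\sum_{i\in A}\sigma_i^1+\sum_{i\notin A}\sigma_i^0\ge\sigma N$, where $\sigma>0$.

Some tail condition is needed, because $\alpha$ is not identifiable when $f$ is unknown and bounded away from zero. The $\mathrm{Beta}(0.05,5)$ alternative used in [1] has $\gamma=4$.

Condition (M3) says that a positive expected surplus is attainable whichever $n$ hypotheses are tested. It holds for every $n$ if $N^{-1}\sum_i(q-\alpha_i)_+\ge\sigma$. At $n=N$ it reads $N^{-1}\sum_i\mathbb E(q-\mathrm{lfdr}_i)_+\ge\sigma$.

Let $\Pi$ be the supremum of $\mathbb ET/N$ over all procedures that know $(\alpha,F)$, use at most $n$ tests, and satisfy $\mathbb EV\le q\,\mathbb ER$. At $n=N$ this is the power of the lfdr oracle [25] used in [1]. The **shortfall** of a procedure is
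$$\mathcal S=\mathbb E\,(\Pi-T/N)_+ .$$
It bounds the ordinary regret $\Pi-\mathbb ET/N$. The positive part gives no credit for gambling on occasional runs with a large FDP, which FDR control permits [26].

### 3.2 Masked P-values

Fix an audit rate $\rho\in(0,1]$ and a tail width $u\in(0,1/2]$. Put $\eta=\rho u$ and $\omega=(1-\eta)/\eta\ge1$. The **masked value** of $p_i$ is
$$z_i=\begin{cases}p_i/(1-\eta),&p_i<1-\eta,\\ (1-p_i)/\eta,&p_i\ge1-\eta.\end{cases}$$
For small $\eta$, masking hides very little.

### 3.3 Estimating the Alternative Distribution

Test a uniformly random pilot set of $m$ hypotheses, and set
$$\varepsilon=m^{-\gamma/(2\gamma+1)},\qquad u=\tfrac12m^{-1/(2\gamma+1)},\qquad \rho=m/N. \tag{1}$$
Let $\hat H$ be the empirical distribution function of the pilot's masked values. Put $\hat\pi_{\rm av}=\max\{\sigma,\,1-(1-\hat H(1-u))/u\}$. Let $\hat F$ be the least concave majorant of $s\mapsto s+(\hat H(s)-s)/\hat\pi_{\rm av}$, truncated above at $1$. Finally, put
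$$\hat c=\max\Big\{\tfrac14(2L)^{-1/\gamma},\ \int_0^1(\hat F(s)-s)\,ds\Big\},\qquad y_i=\frac{1/2-z_i}{\hat c}.$$

In upper bounds, $C$ denotes constants that depend only on $B,L,\gamma,\sigma,q$ and the confidence parameter $\zeta$ of Section 5.

**Proposition 3.1 (Pilot Estimates).** *In $\mathcal M$, the error $e=\|\hat F-F\|_\infty+\eta$ satisfies $\mathbb Ee\le C(\varepsilon+m/N)$. Given the pilot, every other $y_i$ has mean $g(x_i)$, where $\|g\|_{\mathcal H_K}\le C$ and $|g(x_i)-\pi_i|\le Ce$.*

Proof in Supplementary Section A.

## 4 Point-wise Solution

An **action** at one location is a pair $(a,s)$. If $a=1$, we test and reject below the threshold $s\in[0,1]$. If $a=0$, we do not test, and only $s=0$ (accept) and $s=1$ (reject) are allowed.

In both cases the expected number of true discoveries is $\pi F(s)$. The expected surplus, and the Lagrangian for a multiplier $\mu\ge0$, are
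$$\Gamma(s;\pi,F)=q\pi F(s)-(1-q)(1-\pi)s,\qquad \ell_\mu(s;\pi,F)=\pi F(s)+\mu\Gamma(s;\pi,F).$$
The **value of a test** is $I_\mu(\pi;F)=\max_{s\in[0,1]}\ell_\mu-\max_{s\in\{0,1\}}\ell_\mu\ge0$.

**Proposition 4.1 (Value of a Test).** *The function $I_\mu(\cdot\,;F)$ attains its maximum $\bar I_\mu(F)\le1+\mu$ at $\pi^\circ=\mu(1-q)/(1+\mu)$. For all $\pi\in[0,1]$,*
$$\bar I_\mu(F)-I_\mu(\pi;F)\le|\ell_\mu(1;\pi,F)-\ell_\mu(0;\pi,F)| . \tag{2}$$
*For $\pi\ge\pi^\circ$, we also have $I_\mu(\pi;F)\le\bar I_\mu(F)\,(1-\pi)/(1-\pi^\circ)$.*

Proof in Supplementary Section A. Inequality (2) says that whenever accepting and rejecting are hard to separate, a test is nearly as valuable as it can be. Learning the prior therefore uses tests that were almost worth making anyway.

We learn the prior from a growing set $\mathcal L$ of tested hypotheses. At a new location $x_t$, the forecast is $\hat y_t=\hat g_t(x_t)$, where
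$$\hat g_t=\arg\min_{h\in\mathcal H_K}\ \sum_{j\in\mathcal L}(y_j-h(x_j))^2+h(x_t)^2+n\lambda\|h\|^2_{\mathcal H_K}. \tag{3}$$

## 5 Decision Rules and FDR Control

**The Audited Mirror rule** has parameters $A_0,A_1\ge1$ and four stages.

1. **Design.** Test hypotheses in any adaptive manner, looking only at their masked values.
2. **Ranking.** From the same information, form an ordered list of any of the $N$ hypotheses, tested or not.
3. **Flags.** Flag a tested hypothesis if $p_i\ge1-\eta$. Audit (that is, test) each remaining hypothesis independently with probability $\rho$, and flag it if it is audited and $p_i\ge1-u$.
4. **Cutoff.** Let $D_k$ count the flags among the first $k$ list entries. Reject the unflagged entries among the first $\hat k$, where $\max\emptyset=0$ and
$$\hat k=\max\{k:\ \omega A_1(A_0+D_k)\le q(k-D_k)\}. \tag{4}$$

If more than $n$ tests would be needed, stop and reject nothing.

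The relation $\eta=\rho u$ gives every uniform null the same chance of being flagged, whether or not the design tested it. This is what lets both kinds of discovery share one error budget.

**Theorem 5.1 (Exact Control over the Entire Domain).** *Under Assumption V, the following hold for every design, ranking and budget.*

*(a) $\mathrm{FDR}\le q$.*

*(b) Let $\kappa,\zeta\in(0,1)$. If $A_1=\frac{1+\kappa}{1-\kappa}$ and $A_0=1+\kappa^{-1}\log(1/\zeta)$, then also $\mathbb P(\mathrm{FDP}>q)\le\zeta$.*

Proof in Supplementary Section B.

**Remark 5.2 (Mirror-conservative nulls).** In place of a monotone density, [1] assumes $\mathbb P(p_i\in E)\le\mathbb P(1-p_i\in E)$ for $E\subseteq[0,1/2)$. The theorem holds under this condition if we take $u=1/2$ and change the mask to $z_i=2\min(p_i,1-p_i)$. A tested hypothesis with $p_i\ge1/2$ is then flagged with probability $1/\omega$. Otherwise it is reported as discarded and left off the list. With $\rho=A_0=A_1=1$ and everything tested, (4) is the usual mirror threshold.

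**Remark 5.3 (Why we mask).** The bound of [1] for the unmasked fit needs further hypotheses. Take the identity Gram matrix, $\alpha\equiv\bar\alpha=0.9$, and $f=3/2$ on $[0,1/2)$ and $f=1/2$ elsewhere. The penalized likelihood fit takes one value below $\bar\alpha$ where $p_i<1/2$, and one above it where $p_i>1/2$. The rejection scores of the first group then lie strictly below all mirror scores. For fixed $\lambda$ and large $N$, with high probability, the rule rejects either that group or everything. Hence $\liminf\mathrm{FDR}\ge6/7$. Our proofs use no result from [1].

The audit also works on a continuum of hypotheses with a nonatomic probability measure $\mathrm{vol}$ and a measurable null set $\mathcal H_0$.

**Proposition 5.4 (Continuous Domains).** *Suppose tests are independent and null tests satisfy $\mathbb P(p\ge1-u)\ge u$. Build regions $S_1\subseteq\dots\subseteq S_J$ from earlier tests in any way. Then test at the points of an independent Poisson process of intensity $m\cdot\mathrm{vol}$, and let $D_j$ count the points in $S_j$ with $p\ge1-u$. Let $S$ be the largest $S_j$ with $1+D_j\le qmu\,\mathrm{vol}(S_j)$, or $S=\emptyset$ if there is none. Then $\mathbb E[\mathrm{vol}(S\cap\mathcal H_0)/\mathrm{vol}(S)]\le q$, with $0/0=0$.*

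## 6 Solution Over the Entire Domain

It remains to choose the design and the ranking. Let $\mathbf K$ be the $N\times N$ Gram matrix. Choose $\lambda,\delta>0$ with
$$\delta^2\ge\lambda+\frac1n\log\det\Big(\mathrm{Id}+\frac{\mathbf K}{N\lambda}\Big).$$
Use the parameters (1) and the constants of Theorem 5.1(b), with
$$m=\min\{\lfloor n/16\rfloor,\ \lceil N^{(2\gamma+1)/(3\gamma+1)}\rceil\},\qquad \kappa=\frac\varepsilon2,\qquad b=\frac{n-8m}N,\qquad M=\frac2\sigma .$$

**The design.** Relabel the hypotheses in uniformly random order and use the first $m$ as the pilot. We maintain a price $\mu_t$ for surplus and a price $\nu_t$ for tests, both starting at $0$. For $t=m+1,\dots,N$:

1. Let $\hat\pi_t$ be the forecast $\hat y_t$ from (3), clipped to $[0,1]$. Put
$$I_t=I_{\mu_t}(\hat\pi_t;\hat F),\qquad \nu_t'=\min\{\nu_t,\bar I_{\mu_t}(\hat F)\},\qquad\Delta_t=(\nu_t'-I_t)_+ .$$
2. Draw $\xi_t$ uniformly from $[0,1]$. Call $t$ a *learning round* if $\xi_t\le\frac b2\cdot\frac{\delta}{\delta+\Delta_t}$. Set $a_t=1$ if $I_t>\nu_t$ or $t$ is a learning round, and $a_t=0$ otherwise.
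3. Among the thresholds allowed by $a_t$, let $s_t^1$ be the largest maximizer of $\ell_{\mu_t}(\cdot\,;\hat\pi_t,\hat F)$. Let $s_t^0$ be the largest maximizer of $\Gamma(\cdot\,;\hat\pi_t,\hat F)$.
4. Draw a probe indicator $P_t\sim\mathrm{Bernoulli}(\rho)$. Test $t$ if $a_t=1$ or $P_t=1$. In a learning round, add $t$ to $\mathcal L$.
5. Put $\tilde\Gamma_t=\Gamma(s_t^1;P_ty_t/\rho,\hat F)$ and update
$$\mu_{t+1}=\mathrm{clip}_{[0,M]}\Big(\mu_t-\frac{\sqrt m}N\tilde\Gamma_t\Big),\qquad \nu_{t+1}=\nu_t+\frac{1+M}m(a_t-b).$$

**The ranking.** For $j=0,1$, let
$$S_j=\{t>m:\ a_t=1,\ z_t\le s_t^j\}\cup\{t>m:\ a_t=0,\ s_t^j=1\}.$$
Since $\hat\pi_t\hat F$ is nondecreasing, $s_t^0\le s_t^1$, and so $S_0\subseteq S_1$. List $S_0$ first, then $S_1\setminus S_0$ in uniformly random order.

**Theorem 6.1 (Power for Every Kernel).** *Let $16\le n\le N$, and let the kernel and locations be arbitrary. The procedure uses at most $n$ tests. Under Assumption V, it has $\mathrm{FDR}\le q$ and $\mathbb P(\mathrm{FDP}>q)\le\zeta$. For every model in $\mathcal M$,*
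$$\mathcal S\le C\left(N^{-\gamma/(3\gamma+1)}+n^{-\gamma/(2\gamma+1)}+\delta\right).$$

Proof in Supplementary Section C. The first term is the cost of diverting tests to the audit. The second is the cost of certifying a null proportion from $n$ p-values. The third is a kernel regression error at the full sample size $n$.

**Theorem 6.2 (Minimax Rate).** *Let the locations form a regular grid in $[0,1]^d$. Let $K$ be a Matérn kernel whose RKHS is the Sobolev space $H^\beta$, with $\beta>d/2$. Fix $\zeta<1/2$, $L\ge2$, a sufficiently large $B$ and a sufficiently small $\sigma$. There are constants $n_0,c_0>0$ such that the following hold whenever $n_0\le n\le c_0N$.*

*(a) Among procedures with $\mathbb P(\mathrm{FDP}>q)\le\zeta$ under every distribution satisfying Assumption V,*
$$\inf\ \sup_{\mathcal M}\ \mathcal S\ \asymp\ N^{-\gamma/(3\gamma+1)}+n^{-\gamma/(2\gamma+1)}+n^{-\beta/(2\beta+d)} .$$
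*The procedure of Theorem 6.1 attains this rate with $\lambda=n^{-2\beta/(2\beta+d)}$ and $\delta\asymp\sqrt\lambda$.*

*(b) Every procedure with $\mathrm{FDR}\le q$ throughout $\mathcal M$ satisfies*
$$\sup_{\mathcal M}\mathcal S\gtrsim n^{-\gamma/(2\gamma+1)}+n^{-\beta/(2\beta+d)}.$$
*Thus our procedure is also rate-optimal under FDR control alone when $n\le N^{(2\gamma+1)/(3\gamma+1)}$, and in particular when $n\le N^{2/3}$.*

Proof in Supplementary Section D. The implied constants do not depend on $n$ or $N$. The lower bounds cover fully sequential designs that see unmasked p-values.

## 7 Practical Considerations

**Hyperparameter Selection.** Theorem 5.1 allows the kernel and its parameters to be tuned on the masked values, for example by cross-validation. It also covers the A-optimal design of [1] followed by an lfdr ranking fitted to masked values. Our design uses $\gamma,L,\sigma,\lambda$ and $\delta$, but wrong choices affect only its power.

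**Kernel Choice.** Theorem 6.1 applies equally to continuous, graph and hierarchical kernels. If the $j$th eigenvalue of $\mathbf K/N$ is $O(j^{-\tau})$ with $\tau>1$, the log-determinant is $O(\lambda^{-1/\tau})$. One may then take $\lambda=n^{-\tau/(\tau+1)}$ and $\delta\asymp\sqrt\lambda$. The regression (3) involves at most $n+1$ points, so no $N\times N$ system has to be solved.

## 8 Conclusions and Limitations

Kernel-based FDR control extends, without slack, from the observed locations to the entire domain. A vanishing audit fraction suffices for validity, and the resulting power is minimax optimal in the sense of Theorem 6.2.

**Limitations.** **First**, validity requires independent null p-values. **Second**, the power bound requires (M3) and a polynomial tail, which excludes Gaussian shift alternatives, and the design does not adapt to $\gamma$. **Third**, we do not claim optimality when $n$ is close to $N$. Under FDR control alone, we have not shown that the term $N^{-\gamma/(3\gamma+1)}$ is necessary. **Fourth**, the constants are not optimized and we report no experiments.

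## A Proofs of the Point-wise Results

For independent real variables $W_i$ and constants $c_i$,
$$\mathbb E\sup_v\Big|\sum_ic_i\big(1\{W_i\le v\}-\mathbb P(W_i\le v)\big)\Big|\le4\Big(\sum_ic_i^2\Big)^{1/2}. \tag{5}$$
This follows by symmetrizing, sorting the $W_i$, and applying Doob's $L^2$ inequality.

**Proof of Proposition 3.1.** A masked null is uniform. A masked alternative has distribution function $\tilde F(s)=F((1-\eta)s)+1-F(1-\eta s)$. Concavity of $F$, (M2) and $\eta\le u$ give
$$\|\tilde F-F\|_\infty\le\eta,\qquad 1-\tilde F(1-u)\le\min\{2u,\ L(2u)^{1+\gamma}\}.$$

Let $\bar\pi$ and $\bar\pi_P$ be the averages of $\pi_i$ over all hypotheses and over the pilot. Then $\bar\pi\ge\sigma$ by (M3), and $\mathbb E|\bar\pi_P-\bar\pi|\le m^{-1/2}$. Given the pilot indices, $\hat H(s)$ has mean $s+\bar\pi_P(\tilde F(s)-s)$. By (5), its expected uniform deviation is at most $4m^{-1/2}$.

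The variable $1-(1-\hat H(1-u))/u$ has conditional mean $\bar\pi_P\big(1-(1-\tilde F(1-u))/u\big)$ and conditional variance at most $2/(mu)$. Hence
$$\mathbb E|\hat\pi_{\rm av}-\bar\pi|\le C\big(u^\gamma+(mu)^{-1/2}\big)\le C\varepsilon.$$
Since $\hat\pi_{\rm av}\ge\sigma$, the function $s+(\hat H(s)-s)/\hat\pi_{\rm av}$ has expected uniform distance at most $C(\varepsilon+\eta)$ from $F$. Taking the concave majorant and truncating cannot increase this distance, because $F$ is concave and at most $1$. The result is a continuous concave distribution function. As $\eta\le m/N$, the first claim follows.

Next, $\mathbb E(1/2-z_i)=\tilde c\,\pi_i$, where $\tilde c=\int_0^1(\tilde F(s)-s)\,ds$. So $g=(\tilde c/\hat c)\pi$. Condition (M2) forces $L\ge1$. With $v=(2L)^{-1/\gamma}<1$, it gives $F(1-v)-(1-v)\ge v/2$. By concavity, $\int_0^1(F(s)-s)\,ds\ge v/4$. Therefore $|\hat c-\tilde c|\le e$. Together with $\hat c\ge v/4$ and $|\tilde c|\le1/2$, this proves the second claim. ∎

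**Proof of Proposition 4.1.** We have $\ell_\mu(0)=0$ and $\ell_\mu(1)=(1+\mu)(\pi-\pi^\circ)$. Hence
$$I_\mu(\pi;F)=\begin{cases}\max_s\{(1+\mu q)\pi F(s)-\mu(1-q)(1-\pi)s\},&\pi\le\pi^\circ,\\ \max_s\{\mu(1-q)(1-\pi)(1-s)-(1+\mu q)\pi(1-F(s))\},&\pi\ge\pi^\circ.\end{cases}$$
The first expression is nondecreasing in $\pi$ and the second is nonincreasing. Both are $(1+\mu)$-Lipschitz and at most $1+\mu$. This locates the maximum and proves (2). The second expression divided by $1-\pi$ is also nonincreasing, which proves the last claim. ∎

## B Proof of Exact Control

Stopping at the budget can only lower the FDP, so we ignore it.

**Step 1: Null flags are independent coins.** Draw audit indicators $O_i$ for all $i$ in advance, and fix a set $A$. The event that the design tests exactly $A$ is determined by the analyst's randomness and $(z_i)_{i\in A}$. Indeed, one can run the design until it stops or first asks for an index outside $A$. On this event, the list is determined by the same variables.

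Condition on these variables and on $(p_i,O_i)_{i\notin\mathcal H_0}$. The null flag indicators $J_i$ are then independent. A null in $A$ with density $f_0$ has flag odds
$$\frac{\eta f_0(1-\eta z_i)}{(1-\eta)f_0((1-\eta)z_i)}\ge\frac1\omega .$$
A null outside $A$ is flagged with probability $\rho\,\mathbb P(p_i\ge1-u)\ge\eta$. So every listed null is flagged with conditional probability at least $\eta$.

In the setting of Remark 5.2, also condition on which members of $A$ are discarded. Mirror-conservativeness then gives the same two bounds. The remaining steps use nothing else.

**Step 2: FDR.** Number the hypotheses by list position. Let $V_k$ and $D_k^0$ count the unflagged and flagged nulls among the first $k$. By (4),
$$\mathrm{FDP}\le\frac q\omega\cdot\frac{V_{\hat k}}{1+D^0_{\hat k}}.$$
For a listed null $i$, let $k_i$ be the cutoff obtained after setting $J_i=0$, and put
$$Q_i=\frac{1\{i\le k_i\}}{1+\sum_{j\in\mathcal H_0\setminus\{i\},\,j\le k_i}J_j}.$$
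This does not depend on $J_i$, so
$$\mathbb E\frac{V_{\hat k}}{1+D^0_{\hat k}}=\mathbb E\sum_i(1-J_i)Q_i\le\omega\,\mathbb E\sum_iJ_iQ_i .$$

Suppose $J_iQ_i>0$, $J_jQ_j>0$ and $k_i\le k_j$. Both $i$ and $j$ lie among the first $k_j$ entries, so removing either flag gives the same value of $D_{k_j}$. Thus $k_i=k_j$. All nonzero terms therefore share one cutoff $k$. Each equals $1/D_k^0$, and there are at most $D_k^0$ of them. Hence $\sum_iJ_iQ_i\le1$, which proves (a).

**Step 3: FDP.** By Step 1, $(1+\kappa/\omega)^{V_k}(1-\kappa)^{D^0_k}$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-\zeta$ it stays below $1/\zeta$. We have $\log(1+\kappa/\omega)\ge\kappa/(\omega(1+\kappa))$ and $-\log(1-\kappa)\le\kappa/(1-\kappa)$. On that event, therefore, $V_k\le\omega A_1(A_0+D_k)$ for all $k$. Taking $k=\hat k$ proves (b). ∎

**Proof of Proposition 5.4.** Condition on the regions and on the non-null points with their p-values. The null points with $p\ge1-u$ form a Poisson process whose intensity measure $\Lambda$ dominates $mu\cdot\mathrm{vol}$ on $\mathcal H_0$. Let $D_j^0$ count them in $S_j$, and put $X_j=\Lambda(S_j)/(1+D_j^0)$. Then $\mathbb EX_J\le1$.

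Since $\mathbb E[1/(1+\mathrm{Bin}(D,w))]\le1/(w(1+D))$, the sequence $X_J,X_{J-1},\dots$ is a supermartingale. The selected index is a stopping time in this order, and the FDP there is at most $qX_j$. Optional stopping completes the proof. ∎

## C Proof of the Power Bound

The design and ranking use only masked values, so validity follows from Theorem 5.1. Put $r=\varepsilon+m/N+\delta$. By the choice of $m$, it suffices to prove $\mathcal S\le Cr$, and we may assume $\delta\le1$.

We analyze the run with no budget stop and account for that event in Step 1. Write
$$\Gamma_t^j=\Gamma(s_t^j;\pi_t,F),\qquad \bar\Gamma^j=\frac1N\sum_{t>m}\Gamma_t^j,\qquad \bar T=\frac1N\sum_{t>m}\pi_tF(s_t^1).$$

**Step 1: The budget.** If $\nu_t<0$ then $a_t=1$, so always $\nu_t\ge-(1+M)/m$. Also,
$$\sum_t a_t=b(N-m)+\frac{m\,\nu_{N+1}}{1+M}.$$
Thus $\sum_t a_t\ge n-10m$.

Whenever $\nu_t>1+M$, we have $a_t\le1\{\xi_t\le b/2\}$. Considering the last time at which $\nu_t\le1+M$ gives
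$$\frac{m\,\nu_{N+1}}{1+M}\le m+1+\max_j\sum_{t>j}\big(1\{\xi_t\le b/2\}-b\big).$$
The summands are independent, and the exponential of each has mean at most $1$. Ville's inequality, applied backward from $N$, shows that the maximum exceeds $m$ with probability at most $\exp(-m)$. Otherwise $\sum_t a_t\le n-5m$.

The numbers of probes and of audits each exceed $2m$ with probability at most $\exp(-m/3)$. Counting the $m$ pilot tests, the budget is exceeded with probability at most $3\exp(-m/3)\le Cr$.

**Step 2: Regression error.** For any sequence with $|y_t|\le Y$ and any $g\in\mathcal H_K$, the forecaster (3) satisfies [23, Theorem 1]
$$\sum_{t\in\mathcal L}(y_t-\hat y_t)^2\le\sum_{t\in\mathcal L}(y_t-g(x_t))^2+n\lambda\|g\|_{\mathcal H_K}^2+Y^2\log\det\Big(\mathrm{Id}+\frac{\mathbf K_{\mathcal L}}{n\lambda}\Big).$$
The finite-dimensional statement suffices here, since there are finitely many locations.

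The last determinant equals $\det(\mathrm{Id}+\mathbf K^{1/2}\mathrm{diag}(1_{\mathcal L})\mathbf K^{1/2}/(n\lambda))$. Each hypothesis lies in $\mathcal L$ with probability at most $n/N$. By concavity and monotonicity of $\log\det$, the expected log-determinant is at most $n\delta^2$.

Take $g$ from Proposition 3.1 and put $h_t=\hat y_t-g(x_t)$. The noise $y_t-g(x_t)$ is centered given the past, the location $x_t$ and $\xi_t$. Hence $\mathbb E\sum_{t\in\mathcal L}h_t^2\le Cn\delta^2$. Inserting the probability of a learning round, and using $b\ge n/(2N)$ and $\Delta_t\le1+M$, we obtain
$$\mathbb E\sum_{t>m}\frac{h_t^2}{\delta+\Delta_t}\le CN\delta,\qquad \mathbb E\sum_{t>m}h_t^2\le CN\delta. \tag{6}$$

**Step 3: Regret in one round.** Give action $(a,s)$ the true value $\ell_{\mu_t}(s;\pi_t,F)-\nu_t'a$. Define its estimated value by substituting $(\hat\pi_t,\hat F)$. For every action, the two differ by at most $d_t=C(|h_t|+e)$.

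Call *greedy* the action that the design takes outside a learning round. It maximizes the estimated value. We claim that every other action has estimated value lower by at least $\Delta_t$.

- If the greedy action tests, then $\Delta_t=0$.
- If it does not, every testing action loses at least $\nu'_t-I_t=\Delta_t$. The other untested action loses at least $\bar I_{\mu_t}(\hat F)-I_t\ge\Delta_t$, by (2).

The true regret of the greedy action is therefore at most
$$(2d_t-\Delta_t)_+\le Ce+\delta+\frac{Ch_t^2}{\delta+\Delta_t}.$$
A learning round may replace it by the best estimated testing action, whose regret is at most $2d_t+\Delta_t\le(2d_t-\Delta_t)_++2\Delta_t$. The extra term contributes at most $\delta$ in conditional expectation. By (6) and Proposition 3.1, the total expected regret is at most $CNr$.

**Step 4: Comparison with the oracle.** Take any procedure in the definition of $\Pi$. Let $T_i^*$, $\Gamma_i^*$ and $a_i^*$ be its expected true discoveries, surplus and number of tests at hypothesis $i$. Then $\sum_i\Gamma_i^*\ge0$ and $\sum_ia_i^*\le n$.

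Fix that procedure's randomness and all p-values other than $p_i$. This determines whether $i$ is tested and, if it is not, whether it is rejected. If $i$ is tested, a threshold region maximizes the Lagrangian because $f$ is nonincreasing. So for all $\mu\ge0$ and $\nu\in\mathbb R$,
$$T_i^*+\mu\Gamma_i^*-\nu a_i^*\le\max_{(a,s)}\{\ell_\mu(s;\pi_i,F)-\nu a\}.$$

The prices $\mu_t$ and $\nu_t'$ are fixed before hypothesis $t$ is drawn uniformly from those remaining. The average of a bounded array over the remaining hypotheses differs from its full average by $O((N-t+1)^{-1/2})$ in $L^1$. Also $-(1+M)/m\le\nu'_t\le1+M$. It follows that
$$\mathbb E\sum_{t>m}\big[T_t^*+\mu_t\Gamma_t^*+\nu_t'(b-a_t^*)\big]\ge\sum_iT_i^*-C\Big(\sqrt N+m+\frac Nm\Big).$$

If $\nu_t>\nu'_t$, then $a_t=1$ only in a learning round. Hence $\mathbb E[(\nu_t-\nu_t')(b-a_t)]\ge0$. Combining these facts with Step 3 and taking the supremum over oracle procedures,
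$$\mathbb E\sum_{t>m}\big[\pi_tF(s_t^1)+\mu_t\Gamma_t^1+\nu_t(b-a_t)\big]\ge N(\Pi-Cr). \tag{7}$$

**Step 5: Removing the prices.** Expanding $\nu_{t+1}^2$ and telescoping gives $\sum_t\nu_t(b-a_t)\le(1+M)N/(2m)$. Doing the same with $(\mu_{t+1}-\mu)^2$ for $\mu\in\{0,M\}$ gives
$$\sum_t\mu_t\tilde\Gamma_t\le-M\Big(\sum_t\tilde\Gamma_t\Big)_-+\frac{M^2N}{2\sqrt m}+\frac{\sqrt m}{2N}\sum_t\tilde\Gamma_t^2 .$$
Since $\Gamma$ is affine in $\pi$, the conditional mean of $\tilde\Gamma_t$ given the past and the action is within $Ce$ of $\Gamma_t^1$. Also $\mathbb E\tilde\Gamma_t^2\le CN/m$. Thus
$$\mathbb E\Big|\sum_t(\tilde\Gamma_t-\Gamma_t^1)\Big|\le CNr,\qquad \Big|\mathbb E\sum_t\mu_t(\tilde\Gamma_t-\Gamma_t^1)\Big|\le CNr.$$
Put $W=\Pi-\bar T+M(\bar\Gamma^1)_-$. Inequality (7) now yields $\mathbb EW\le Cr$.

Suppose $\sum_ta_t\le n$. Freeze the realized actions and apply them to fresh data. This gives a procedure within budget, with power $\bar T$ and expected surplus $N\bar\Gamma^1$. Mix it with the rule supplied by (M3), giving the latter weight $(\bar\Gamma^1)_-/(\sigma+(\bar\Gamma^1)_-)$. The mixture has nonnegative expected surplus, so $\bar T\le\Pi+(\bar\Gamma^1)_-/\sigma$, and hence $W\ge0$. Since always $W\ge-1$, Step 1 gives
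$$\mathbb EW_+\le Cr. \tag{8}$$

**Step 6: The head of the list has positive surplus.** By (M3) and $\sum_ta_t\ge n-10m$, we have $\sum_{t>m}\sigma_t^{a_t}\ge\sigma N-11m$. By the choice of $s_t^0$,
$$\Gamma_t^0\ge\sigma_t^{a_t}-2|h_t|-Ce\ge\sigma_t^{a_t}-\frac\sigma2-\frac{2h_t^2}\sigma-Ce.$$
With (6), this gives $\mathbb E(\sigma/2-\bar\Gamma^0)_+\le Cr$.

**Step 7: Passing the cutoff.** Put $Y_t=q-J_t/\eta$, and regard the audit coin of $t$ as drawn in round $t$. Each flag has conditional probability at most $\eta$, so $\mathbb EY_t^2\le2/\eta$. Note that $\eta N=1/(2\varepsilon^2)$.

Since $\omega A_1+q\le A_1/\eta$, a prefix $S$ of the list satisfies the inequality in (4) whenever
$$\frac1N\sum_{t\in S}Y_t\ge\chi:=\frac{A_1A_0+(A_1-1)\sum_{t>m}J_t}{\eta N}.$$
Here $A_1-1\le2\varepsilon$ and $A_0\le C/\varepsilon$, so $\mathbb E\chi\le C\varepsilon$.

Condition on the past and on the decisions in round $t$, and write $s=s_t^j$. Then:

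- $t$ is a null in $S_j$ with probability $\alpha_ts$;
- $t$ is a non-null in $S_j$ with probability at least $\pi_tF(s)-\eta$;
- by (M2), $t$ is a flagged member of $S_j$ with probability at most $\eta(\alpha_ts+Lu^\gamma)$, whether the design tests it or leaves it to the audit.

So the conditional mean of $Y_t1\{t\in S_j\}$ is at least $\Gamma_t^j-\eta-L\varepsilon$. The corresponding centered sums are martingales with $L^1$ norm at most $\sqrt{2N/\eta}=2N\varepsilon$. The centered count of non-nulls in $S_1$ has $L^1$ norm at most $\sqrt N$, and the expected number of flags is at most $m$.

Generate the random order by independent uniform marks $U_t$, and let
$$S(v)=S_0\cup\{t\in S_1\setminus S_0:U_t\le v\}.$$
Apply (5) to the marks twice, with weights $Y_t$ and with weights $1\{t\notin\mathcal H_0\}$. Together with Step 6, this produces a random variable $X\ge0$ with $\mathbb EX\le Cr$ such that, for all $v\in[0,1]$:

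1. $\bar\Gamma^0\ge\sigma/2-X$;
2. $N^{-1}\sum_{t\in S(v)}Y_t-\chi\ge(1-v)\bar\Gamma^0+v\bar\Gamma^1-X$;
3. $S(v)$ contains at least $N(v\bar T-X)$ unflagged non-nulls.

Choose $v$ by $1-v=M(2X+(\bar\Gamma^1)_-)$. If $v\ge0$, the first two statements show that $S(v)$ satisfies (4), so all its unflagged members are rejected. The third then gives
$$T/N\ge\bar T-M(\bar\Gamma^1)_--(2M+1)X.$$
If $v<0$, the right side is negative and the inequality is trivial. Thus $(\Pi-T/N)_+\le W_++(2M+1)X$. Inequality (8) and Step 1 complete the proof. ∎

## D Proof of the Minimax Rate

In this section $c$ and $C$ denote positive constants independent of $n$ and $N$. We write $x\ll y$ when $x/y$ is below a sufficiently small constant. Put $\mathsf T=T/N$ and $\mathsf G=(qR-V)/N$.

**Step 1: The upper bound.** For $k\le N^{1/d}$, split $[0,1]^d$ into $k^d$ equal cubes. Each holds $O(N/k^d)$ grid points. On each cube $Q$, the Bramble–Hilbert lemma [28] and Sobolev embedding approximate $g\in H^\beta$ by a polynomial of degree less than $\lceil\beta\rceil$, with uniform error at most $Ck^{d/2-\beta}|g|_{H^\beta(Q)}$. The squared seminorms sum to at most $C\|g\|^2_{\mathcal H_K}$.

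So a space of dimension $O(k^d)$ approximates the unit ball of $\mathcal H_K$ with mean squared error $O(k^{-2\beta})$ on the grid. By the min–max principle, the $j$th eigenvalue of $\mathbf K/N$ is $O(j^{-2\beta/d})$. The log-determinant is then $O(\lambda^{-d/(2\beta)})$, and Theorem 6.1 gives the upper bound.

For the lower bounds, fix a procedure and put $\mathfrak s=\sup_{\mathcal M}\mathcal S+N^{-1/2}$. Each claimed rate is of larger order than $N^{-1/2}$, so it suffices to bound $\mathfrak s$ from below.

**Step 2: A base model.** Take $f(p)=(1+\gamma)(1-p)^\gamma$ and use the multiplier $\mu=1$. Then $\pi^\circ=(1-q)/2$. Put $\alpha^\circ=(1+q)/2$ and $\bar I=\bar I_1(F)>0$.

Let $\alpha$ be a smooth nondecreasing function of the first coordinate $x^{(1)}$. It equals $q/2$ on $Z=\{x^{(1)}\le(1-q)/8\}$. It rises to $\alpha^\circ$ across an adjacent strip of width $q(1-q)/32$. It equals $\alpha^\circ$ on the rest of the cube, which we call the plateau. This model lies in $\mathcal M$ for large $B$ and small $\sigma$.

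Consider the following *reference rule*.

- It rejects $Z$ and the strip without testing.
- It tests $n$ plateau points, using the threshold that maximizes $\ell_1$.
- It rejects $wN$ further plateau points without testing, randomizing one if needed. The fraction $w$ is chosen to make the expected surplus zero.

Up to $o(1)$, the first part contributes between $3q(1-q)/64$ and $5q(1-q)/64$ to $\mathbb E\mathsf G$. The second contributes at most $n/N$ in absolute value. The third contributes $-w(1-q)/2$. So for small $c_0$ and large $n_0$, we have $w\ge q/16$ and $w+n/N\le1/6$. The power of the reference rule is
$$\Pi_0=\mathbb E(\mathsf T+\mathsf G)=\frac1N\sum_i2(\alpha^\circ-\alpha_i)+\frac nN\bar I\ge c .$$

**Step 3: Two general inequalities.** Consider any independent two-group model with priors $\pi_i$ and concave alternative distributions $F_i$. Put $v_i=\max_s\ell_1(s;\pi_i,F_i)$. The *transcript* consists of the procedure's randomness and the p-values it observed. Given the transcript, the labels are independent. So $\mathsf T$ and $\mathsf G$ are within $N^{-1/2}$ of their posterior means in $L^1$.

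A tested hypothesis contributes at most $2(\alpha^\circ-\mathrm{lfdr}_i)_+/N$ to the posterior mean of $\mathsf T+\mathsf G$. At the moment of testing, this bound has conditional mean $v_i/N$. Summing the martingale differences gives
$$\mathsf T+\mathsf G\le\frac1N\Big[\sum_{i\text{ tested}}v_i+\sum_{i\text{ rejected untested}}2(\alpha^\circ-\alpha_i)\Big]+\Xi, \tag{9}$$
where $\Xi\ge0$ and $\mathbb E\Xi\le CN^{-1/2}$.

In the base model, Proposition 4.1 gives $v_i\le2(\alpha^\circ-\alpha_i)+\bar I$. On $Z$, it gives the same bound with $\bar I/2$ in place of $\bar I$. Let $N_Z$ count the members of $Z$ that are tested or not rejected. Then (9) becomes
$$\mathsf T+\mathsf G\le\Pi_0-cN_Z/N+\Xi. \tag{10}$$

The second inequality turns a deficit into a violation. Suppose that $0<a\le1$, $X\ge0$ and
$$\mathsf G\le-a+X,\qquad \mathsf T\ge c-X. \tag{11}$$
Then $\mathrm{FDP}\ge q+a-CX$. This is trivial for $X\ge c/2$. Otherwise $R/N\in[c/2,1]$, and it follows from $\mathrm{FDP}-q=-\mathsf GN/R$. Consequently, (11) with $\mathbb EX\ll a$ forces both $\mathrm{FDR}>q$ and $\mathbb P(\mathrm{FDP}>q)>1/2$.

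**Step 4: The kernel term, under either guarantee.** Let $k$ be the smallest even integer that is at least $n^{1/(2\beta+d)}$, and put $\vartheta=c_1k^{-\beta}$. Fix a smooth $\psi$ supported in the open unit cube, with $|\psi|\le1$. Choose it equal to $1$ on a box of volume $0.4$ and to $-1$ on another such box.

Tile $\{x^{(1)}>1/2\}$ by cubes of side $1/k$, and let $\psi_j$ be the rescaled copies of $\psi$. Add $\varphi=\vartheta\sum_j\iota_j\psi_j$ to $\pi$, with signs $\iota_j=\pm1$. Disjointness of supports and interpolation between integer orders give $\|\varphi\|_{H^\beta}\le C\vartheta k^\beta$. So all these models lie in $\mathcal M$ when $c_1$ is small.

For every choice of signs and large $n_0$, the set $\{\varphi=\vartheta\}$ holds more than $N/6+1$ grid points. Move the plateau actions of the reference rule there. Its surplus stays nonnegative, and so
$$\Pi\ge\Pi_0+q\vartheta/16 .$$

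The function $\pi\mapsto\max_s\ell_1(s;\pi,F)$ is smooth near $\pi^\circ$, since its maximizer there is the interior solution of $f(s)=1$. Its derivative lies in $[0,2]$. Expanding (9) around the base model gives
$$\mathsf T+\mathsf G\le\Pi_0+Q+C\vartheta^2+\Xi,\qquad Q=\frac1N\sum_i\chi_i\,\varphi(x_i).$$
The coefficients $\chi_i\in[0,2]$ depend only on the transcript.

Draw the signs uniformly. As a reference law, draw the transcript from the base model, independently of the signs. Under that law $Q$ is sub-Gaussian with variance proxy $C\vartheta^2k^{-d}$. By the chain rule, the actual joint law has Kullback–Leibler divergence at most $Cn\vartheta^2$ from it. The Donsker–Varadhan inequality, used as in [27], gives
$$\mathbb E|Q|\le C\vartheta\sqrt{(n\vartheta^2+1)/k^d}\le C\vartheta(c_1+k^{-d/2}).$$

Fix signs for which this bound holds. Then (11) holds with $a=q\vartheta/16$ and
$$X=(\Pi-\mathsf T)_++|Q|+C\vartheta^2+\Xi.$$
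For small $c_1$ and large $n_0$, the relation $\mathfrak s\ll\vartheta$ would violate either guarantee. Hence $\mathfrak s\ge cn^{-\beta/(2\beta+d)}$.

**Step 5: Hiding additional nulls.** For small $\vartheta>0$, let $\vartheta'=\int\min(f,\vartheta)$. The set $\{f<\vartheta\}$ has measure at most $\vartheta^{1/\gamma}$. So $0\le\vartheta-\vartheta'\le\vartheta^{1+1/\gamma}$, and in particular $\vartheta'\ge\vartheta/2$.

To *dilute* location $i$ of the base model, replace $\pi_i$ by $(1-\vartheta')\pi_i$ and $f$ by $(f-\vartheta)_+/(1-\vartheta')$. This has two effects.

- The density of $p_i$ changes by $\pi_i(\vartheta'-\min(f,\vartheta))$. The base density is at least $q/2$, so one test contributes divergence at most $C\vartheta^{2+1/\gamma}$.
- For a fixed transcript, the posterior non-null probability of $i$ does not increase. If $i$ is untested, it decreases by $\vartheta'\pi_i$.

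Let $\mathsf T^\circ$ and $\mathsf G^\circ$ be the posterior means computed in the base model. Let $\mathsf G'$ be the posterior mean of $\mathsf G$ in the diluted model. The second effect gives
$$\mathsf G'\le\mathsf G^\circ-\frac{\vartheta}{2N}\sum_{i\text{ diluted, rejected untested}}\pi_i. \tag{12}$$

**Step 6: The tail terms under FDP control.** Put $\tau=(1-2\zeta)/4$. In the base model, $\mathsf G\ge0$ with probability at least $1-\zeta$. By (10) and Markov's inequality, for a large constant $C_1$ the transcript event
$$\mathcal E=\{\mathsf G^\circ\le C_1\mathfrak s,\ N_Z\le C_1\mathfrak sN\}$$
has probability at least $1-\zeta-\tau$. On $\mathcal E$, at most $m'=\min(n,C_1\mathfrak sN)$ tests fall in $Z$.

Dilute only $Z$, with $\vartheta=c_2(m')^{-\gamma/(2\gamma+1)}$. Halt the procedure just before it would exceed $m'$ tests in $Z$. The halted transcript determines whether $\mathcal E$ occurs. For small $c_2$, the chain rule and Pinsker's inequality show that $\mathcal E$ has probability at least $1-\zeta-2\tau$ in the diluted model.

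Suppose $\mathfrak s\ll\vartheta$. On $\mathcal E$, at least half of $Z$ is rejected untested, so (12) gives $\mathsf G'\le-c\vartheta$. Since $N^{-1/2}\le\mathfrak s$, the diluted model has
$$\mathbb P(\mathrm{FDP}>q)=\mathbb P(\mathsf G<0)\ge1-\zeta-3\tau>\zeta.$$
That model is a mixture of distributions satisfying Assumption V, so this contradicts the guarantee. Therefore
$$\mathfrak s\ge c\,\min(n,C_1\mathfrak sN)^{-\gamma/(2\gamma+1)}.$$
This implies both $\mathfrak s\ge cn^{-\gamma/(2\gamma+1)}$ and $\mathfrak s\ge cN^{-\gamma/(3\gamma+1)}$. With Steps 1 and 4, part (a) follows.

**Step 7: The tail term under FDR control.** Fix a small $\tau>0$. Dilute every location, with $\vartheta=c_2n^{-\gamma/(2\gamma+1)}$. Choose $c_2$ so that the two transcript laws are within $\tau$ in total variation. The diluted model lies in $\mathcal M$, because $L\ge2$ and $\sigma$ is small.

Dilution changes the power and normalized surplus of the reference rule by $O(\vartheta)$. Withdrawing $O(\vartheta N)$ of its untested plateau rejections restores a nonnegative surplus. So the diluted model has oracle power $\Pi'\ge\Pi_0-C\vartheta$. Dilution does not increase any term in the bracket of (9), and hence in the diluted model
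$$\mathsf G\le C\vartheta+(\Pi'-\mathsf T)_++\Xi. \tag{13}$$

By (10) and Markov's inequality, for a constant $C_\tau$ the event
$$\mathcal E=\{\mathsf G^\circ\le C_\tau\mathfrak s,\ \mathsf T^\circ\ge\Pi_0-C_\tau\mathfrak s\}$$
has probability at least $1-\tau$ in the base model. It therefore has probability at least $1-2\tau$ in the diluted model.

Suppose $\mathfrak s\ll\vartheta$. On $\mathcal E$, the untested rejections satisfy $N^{-1}\sum\pi_i\ge\mathsf T^\circ-n/N\ge c$. So (12) gives $\mathsf G'\le-c\vartheta$ there, with $c$ independent of $\tau$. Using (13) off $\mathcal E$, we obtain (11) with $a=c\vartheta$ and
$$X=|\mathsf G-\mathsf G'|+C\vartheta1_{\mathcal E^c}+(\Pi'-\mathsf T)_++\Xi .$$
Here $\mathbb EX\le C(\mathfrak s+\tau\vartheta)\ll\vartheta$ when $\tau$ is small. This forces $\mathrm{FDR}>q$, a contradiction. Hence $\mathfrak s\ge cn^{-\gamma/(2\gamma+1)}$. With Step 4, part (b) follows. ∎
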